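\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\proba}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bl}{\boldsymbol{\ell}}
\newcommand{\fopt}{f^\star_{\mathrm{fair}}}
\newcommand{\fest}{\hat f_{\mathrm{fair}}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

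\title{Minimax rates for fair regression\\ under localized demographic parity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized demographic parity prescribes, in every sensitive group, the value $\ell_m$ of the predictive CDF at each of $M$ thresholds $z_m$. Charpentier et al.\ (2026) describe the best such predictor on a $K$-point grid through an implicit dual solution. With $N$ unlabeled points and a base regressor of error $\varepsilon$, they bound the excess penalized risk by a multiple of $\varepsilon+M(N^{-1/2}+K^2/N)$. We solve the dual in closed form and determine the minimax rate of post-processing, up to absolute constants, for every choice of levels, thresholds and grid, provided $\varepsilon$ and $1/N$ are small compared with the extreme levels. The rate never exceeds $\varepsilon+N^{-1/2}$. For evenly spread constraints it equals $\varepsilon+1/(M\sqrt N)+1/N$, so adding thresholds makes calibration easier. If the regression function has a bounded density, the first term becomes $\varepsilon^2+\varepsilon^{4/3}M^{-2/3}$, with $\varepsilon$ measured in $L^2$. If its quantile function is Lipschitz, the second term disappears. Each of these rates has a matching lower bound. One rank-based rule, with no tuning parameter, attains all of them and meets the constraints exactly on average.
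\end{abstract}

\section{Introduction}

Decisions based on a regression score often depend only on how the score compares with a few cutoffs. Demographic parity (DP) equalizes the whole distribution of the score across groups, which is more than such decisions require. \citet{charpentier} therefore fix levels $\bl=(\ell_1,\dots,\ell_M)$ and thresholds $\cZ=(z_1,\dots,z_M)$, and call a predictor $f$ \emph{$(\bl,\cZ)$-fair} when
\begin{equation}\label{eq:fair}
\proba\big(f(X,S)\le z_m\mid S=s\big)=\ell_m\qquad\text{for every group $s$ and every $m\in[M]$.}
\end{equation}
Their Theorem~2.2 expresses the optimal fair predictor on a grid of size $K$ in terms of the solution of a dual program. They solve an empirical version of that program, using a base regressor $\hat f$ and $N$ unlabeled points. Their Theorems~3.1 and~3.3 bound the constraint violation and the excess penalized risk by multiples of
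\begin{equation}\label{eq:old}
\frac1{\sqrt N}+\frac{K^2}{N}
\qquad\text{and}\qquad
\|\hat f-f^\star\|_1+M\Big(\frac1{\sqrt N}+\frac{K^2}{N}\Big),
\end{equation}
up to a dithering term, where $f^\star$ is the regression function. The grid itself costs $1/K$, so these bounds lead to $K=N^{1/3}$ and to an overall rate $N^{-1/3}$. They also suggest that each added constraint has a statistical price. We show that neither effect is real, and we identify the correct rate.

\paragraph{Related work.}
Under full DP, the optimal predictor is a function of the within-group rank of $f^\star$ \citep{chzhen2020,legouic}. \citet{le2026} impose parity above a single threshold. They obtain a formula that clips quantiles at this threshold, and an $L^1$ estimation bound with a term $N^{-1/2}$ under two-sided density bounds. Their formula is the closest precedent of our Theorem~\ref{thm:opt}, which rests on the same classical rearrangement principle. \citet{wang2026} study a different relaxation, based on Wasserstein distances.

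Randomized ranks come from conformal prediction \citep{vovk}, and \citet{chzhen2022} use them to obtain exact DP on average over the sample. We borrow this idea. Risk bounds that are linear in the $L^1$ error of $\hat f$ are also standard, see e.g.\ \citet{xian}. For full DP, \citet{fukuchi} proves estimation bounds that are quadratic in the error of $\hat f$, assuming bi-Lipschitz transport maps. The optimal maps for \eqref{eq:fair} have jumps, so that assumption fails here. Our problem is in this respect closer to classification. The exponent $2p/(p+1)$ below is the one of \citet{audibert} for a single known threshold, and \citet{zeng} give minimax rates for fair binary classification. We know of no earlier lower bound for \eqref{eq:fair}, and of no improvement of \eqref{eq:old}.

\paragraph{Our framework.}
We keep the model, the constraints and the two performance criteria of \citet{charpentier}. We call the triple $(\bl,\cZ,K)$ the \emph{design}, and we track how the difficulty of the problem depends on it.

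\paragraph{Why do more thresholds help?}
Calibration estimates each quantile of the score with an error of about $N^{-1/2}$ in rank. A point that is misplaced in this way moves to a neighboring interval between thresholds, and these intervals shrink as $M$ grows. The mistake is costly only if the law of $f^\star$ has a gap near the quantile in question. Since the gaps have bounded total length, this cannot happen at many well-separated levels at once.

\paragraph{Contributions.}
(i) We give the optimal fair predictor and all dual solutions explicitly, without a non-atomicity assumption (Theorem~\ref{thm:opt}).
(ii) We remove $K$ from the fairness guarantee and prove an oracle inequality that separates calibration error from regression error (Theorems~\ref{thm:viol} and~\ref{thm:oracle}).
(iii) Our main result is the minimax rate for an arbitrary design (Theorem~\ref{thm:main}).
(iv) For evenly spread designs we obtain the sharp dependence on $M$, $N$ and $\varepsilon$, with and without each of two regularity conditions (Theorem~\ref{thm:regular}).

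\section{Statistical setting}\label{sec:setting}

\paragraph{Data and risk.}
The triple $(X,S,Y)$ takes values in $\R^d\times\cS\times[-A,A]$, where $\cS$ is finite and $\pi_s=\proba(S=s)>0$. We write $\proba_s,\E_s$ for conditioning on $S=s$. Let $R(f)=\E[(Y-f(X,S))^2]$ and $f^\star(x,s)=\E[Y\mid X=x,S=s]$. The CDF and the left-continuous quantile function of $f^\star(X,s)$ under $\proba_s$ are $F_s$ and $Q_s$. Norms $\|\cdot\|_p$ refer to the law of $(X,S)$. Unless stated otherwise, $c$ and $C$ are positive absolute constants, which we do not optimize.

\paragraph{Predictors and cells.}
Predictors take values in the regular grid $\cY_K$ of $[-A,A]$, which has $K$ points and step $h=2A/(K-1)$. They may use an independent variable $\xi\sim\mathrm{Unif}(0,1)$, which we omit from the notation. Our predictors use $\xi$ only to break ties.

Fix $0<\ell_1<\dots<\ell_M<1$ and $z_1<\dots<z_M$. With $z_0=-\infty$ and $z_{M+1}=+\infty$, the \emph{cells} are $C_j=\cY_K\cap(z_j,z_{j+1}]$ for $0\le j\le M$. We assume that they are nonempty, since \eqref{eq:fair} is otherwise infeasible. Let $a_j=\min C_j$ and $b_j=\max C_j$. Let $\Pi_j(t)$ be the point of $C_j$ nearest to $t\in\R$, the smaller one in case of a tie. Define
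\[
c_j(t)=(t-\Pi_j(t))^2,\qquad g_m=c_{m-1}-c_m\quad(m\in[M]).
\]
Thus $g_m(t)$ is the gain from moving a point with regression value $t$ up across $z_m$. The function $g_m$ is continuous and, outside a finite set,
\begin{equation}\label{eq:gprime}
g_m'=2(\Pi_m-\Pi_{m-1})\in\big[2h,\ 2(b_m-a_{m-1})\big].
\end{equation}

\subsection{The $(\bl,\cZ)$-fair predictor in closed form}

\paragraph{Ranks.}
If a real variable $T$ has CDF $F$ and quantile function $Q$, its \emph{rank} is $U=F(T-)+\xi\,(F(T)-F(T-))$. The rank is uniform on $(0,1)$ and $T=Q(U)$ almost surely \citep{ruschendorf}. For a nondecreasing vector $v\in[0,1]^M$, let $j_v(u)=\#\{m:v_m<u\}$.

\paragraph{Lagrangian form.}
The penalized risk is
\[
\cR_\lambda(f)=R(f)+\sum_{s,m}\lambda_{s,m}\big(\proba_s(f(X,s)\le z_m)-\ell_m\big).
\]
A \emph{dual solution} is a maximizer of $\lambda\mapsto\min_f\cR_\lambda(f)$. This is the dual program of \citet{charpentier}.

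\begin{theorem}[Optimal predictor and dual solutions]\label{thm:opt}
Let $U$ be the rank of $f^\star(X,s)$ under $\proba_s$.
\begin{itemize}
\item[(i)] The predictor $\fopt(X,s)=\Pi_{j_{\bl}(U)}(f^\star(X,s))$ minimizes $R$ subject to \eqref{eq:fair}.
\item[(ii)] The dual solutions are exactly the arrays
\[
\lambda^\star_{s,m}=-\pi_s\,g_m(q_{s,m})\qquad\text{with}\qquad q_{s,m}\in[Q_s(\ell_m),Q_s(\ell_m+)].
\]
\item[(iii)] For any such $\lambda^\star$ and any predictor $f$, the excess penalized risk $\cE(f):=\cR_{\lambda^\star}(f)-\cR_{\lambda^\star}(\fopt)$ equals $\sum_s\pi_s\cE_s(f)$. Here $\cE_s(f)=\E_s[\Lambda_s(f^\star(X,s),f(X,s))]$ and, for $y\in C_j$,
\begin{equation}\label{eq:loss}
\Lambda_s(t,y)=\big[(y-t)^2-c_j(t)\big]+\sum_{m\le j}\big(g_m(q_{s,m})-g_m(t)\big)_++\sum_{m>j}\big(g_m(t)-g_m(q_{s,m})\big)_+ .
\end{equation}
\end{itemize}
\end{theorem}

The rank selects a cell, and the prediction is the point of that cell nearest to $f^\star$. Every term of \eqref{eq:loss} is nonnegative, and $\Lambda_s(t,\cdot)$ vanishes at
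\[
G_s(t):=\Pi_{\#\{m\,:\,q_{s,m}<t\}}(t).
\]
The map $G_s:\R\to[-A,A]$ is nondecreasing, and $\fopt=G_s\circ f^\star$ almost surely when $F_s$ is continuous. All bounds below hold whichever dual solution is used to define $\cE$.

\section{Data-driven algorithm}\label{sec:algo}

\paragraph{Two-sample setup.}
A labeled sample $\cD_n$ produces a regressor $\hat f$ with values in $[-A,A]$. An independent unlabeled sample $\cD_N$ contains $N_s\ge1$ independent points from each group $s$. We condition on $\cD_n$ and on the sizes $N_s$ unless stated otherwise. The symbol $\bE$ denotes expectation over $\cD_N$ and the randomness of the calibration step.

\paragraph{Calibrated fair predictor.}
Attach an independent uniform variable $\xi_i$ to each unlabeled point $X_i'$, and order the pairs $(\hat f(X'_i,s),\xi_i)$ of group $s$ lexicographically. Draw one variable $\zeta\sim\mathrm{Unif}(0,1)$ and set
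\[
k_{s,m}=\lfloor (N_s+1)\ell_m+\zeta\rfloor\in\{0,\dots,N_s+1\}.
\]
For a new point $(x,s)$, let $r(x,s)$ count the pairs of group $s$ that are smaller than $(\hat f(x,s),\xi)$. We predict
\begin{equation}\label{eq:est}
\fest(x,s)=\Pi_{J}\big(\hat f(x,s)\big),\qquad J=\#\{m:k_{s,m}\le r(x,s)\}.
\end{equation}

\subsection{Theoretical study}

\paragraph{Constraint violation.}
Let $\hat\ell_{s,m}=\proba_s(\fest(X,s)\le z_m)$ be the levels actually achieved, and let $\Delta_s=\max_m|\hat\ell_{s,m}-\ell_m|$. The violation studied by \citet{charpentier} is $\max_s\Delta_s$.

\begin{theorem}[Fairness violation]\label{thm:viol}
For every law, design and base regressor:
\begin{itemize}
\item[(i)] $\bE[\hat\ell_{s,m}]=\ell_m$ for all $s,m$. Consequently $\bE[\cE(\fest)]=\bE[R(\fest)]-R(\fopt)$.
\item[(ii)] $\bE[\Delta_s^2]\le4/N_s$. For $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
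\Delta_s\le\sqrt{\frac{\log(2|\cS|/\delta)}{2N_s}}+\frac1{N_s+1}\qquad\text{for all }s\in\cS.
\]
\end{itemize}
\end{theorem}

Part (ii) involves neither $K$ nor $M$. By part (i), each bound on $\bE[\cE(\fest)]$ below is also a bound on the ordinary excess risk.

\paragraph{Excess penalized risk.}
We measure the width of the cells attached to nearby levels by
\[
\omega(\delta)=\max\{b_{m'}-a_{m-1}:\ 1\le m\le m'\le M,\ \ell_{m'}-\ell_m\le\delta\}\ \le\ 2A,
\]
and we define the \emph{calibration error} of group $s$ as
\[
\Gamma_s=\sum_{m=1}^M\int_{\ell_m}^{\hat\ell_{s,m}}\big(g_m(Q_s(u))-g_m(q_{s,m})\big)\,du .
\]

\begin{theorem}[Oracle inequality]\label{thm:oracle}
Write $T=f^\star(X,s)$ and $e=|\hat f(X,s)-T|$. For every law, design and base regressor, almost surely,
\begin{align}
\Gamma_s\ \le\ \cE_s(\fest)&\le\Gamma_s+4A\,\E_s[e],\label{eq:slow}\\
\cE_s(\fest)&\le3\Gamma_s+4\,\E_s\big[e\,\big(G_s(T+2e)-G_s(T-2e)\big)\big],\label{eq:fast}\\
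0\ \le\ \Gamma_s&\le4A\,\Delta_s\,\omega(2\Delta_s).\label{eq:gamma}
\end{align}
\end{theorem}

The last term of \eqref{eq:fast} involves only the population map $G_s$. No regularity of the law of $\hat f$, and no estimate of $\lambda^\star$, is needed. The inequalities hold pathwise, so Theorem~\ref{thm:viol}(ii) turns them directly into high-probability bounds.

\paragraph{Minimax rate.}
A \emph{post-processor} is a possibly randomized map from $(\hat f,\cD_N)$ to predictors. For a class $\cP$ of laws with given weights $(\pi_s)$, let
\[
\mathfrak M_p(\varepsilon,\cP)=\inf_{\check f}\ \sup\big\{\bE[\cE(\check f)]:\ \proba\in\cP,\ \|\hat f-f^\star\|_p\le A\varepsilon\big\}.
\]
The supremum is over pairs $(\proba,\hat f)$. The infimum is over post-processors, which may know the design, the weights, $\varepsilon$ and $\cP$. Let $\cP_{\rm all}$ be the class of all laws with these weights and $|Y|\le A$.

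To state the rate, we cut $(0,1]$ into blocks of levels that $N$ observations cannot tell apart. Let $D=\lceil\sqrt N\rceil$. Set $u_k=k^2/(2D^2)$ and $u_{2D-k}=1-u_k$ for $0\le k\le D$, and $B_k=(u_{k-1},u_k]$ for $1\le k\le 2D$. The block containing $u$ has length of order $\sqrt{u(1-u)/N}+1/N$. Define
\begin{equation}\label{eq:rho}
\rho_N=\max_{-A\le t_0\le\dots\le t_{2D}\le A}\ \sum_{k=1}^{2D}|B_k|\sum_{m:\,\ell_m\in B_k}\big(g_m(t_k)-g_m(t_{k-1})\big).
\end{equation}
This number depends only on $N$ and the design. We have $|B_k|\le N^{-1/2}$, and the derivatives \eqref{eq:gprime} telescope within a block. Hence
\begin{equation}\label{eq:rhobound}
\rho_N\le\frac{4A\,\omega(N^{-1/2})}{\sqrt N}\le\frac{8A^2}{\sqrt N}.
\end{equation}

\begin{theorem}[Minimax rate for an arbitrary design]\label{thm:main}
For every law, design and base regressor,
\[
\bE[R(\fest)]-R(\fopt)=\bE[\cE(\fest)]\le4A\,\|\hat f-f^\star\|_1+C\sum_{s\in\cS}\pi_s\,\rho_{N_s}.
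\]
Conversely, let $\ell_*=\min(\ell_1,1-\ell_M)$. If $0\le\varepsilon\le\ell_*$ and $N_s\ge500/\ell_*$ for all $s$, then
\[
\mathfrak M_1(\varepsilon,\cP_{\rm all})\ \ge\ c\,\Big(A^2\varepsilon+\sum_{s\in\cS}\pi_s\,\rho_{N_s}\Big).
\]
The lower bound still holds if every $F_s$ is required to be continuous.
\end{theorem}

By \eqref{eq:rhobound}, the factor $M$ and the term $K^2/N$ in \eqref{eq:old} can always be deleted. The rate is often much smaller than $N^{-1/2}$. For one constraint with $\ell_*\ge1/N$, formula \eqref{eq:rho} gives $\rho_N\asymp A^2\sqrt{\ell_*/N}$. Section~\ref{sec:regular} treats many evenly spread constraints.

\paragraph{Faster rates.}
Fix $L\ge6$. Each of the next two conditions improves one of the two terms.

\begin{assumption}[Bounded density]\label{ass:dens}
Each $F_s$ has a density bounded by $L/A$.
\end{assumption}

\begin{assumption}[No gaps]\label{ass:gap}
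Each $Q_s$ is $AL$-Lipschitz on $(0,1)$.
\end{assumption}

\begin{theorem}[Fast rates for an arbitrary design]\label{thm:fast}
\leavevmode
\begin{itemize}
\item[(i)] Under Assumption~\ref{ass:gap}, $\Gamma_s\le4LA^2\Delta_s^2$, and so $\bE[\Gamma_s]\le16LA^2/N_s$.
\item[(ii)] Under Assumption~\ref{ass:dens}, if $\|\hat f-f^\star\|_p\le A\varepsilon$ with $p\in[1,\infty]$, then
\[
\cE(\fest)\le3\sum_s\pi_s\Gamma_s+CLA^2\varepsilon^{2p/(p+1)}.
\]
\item[(iii)] Under Assumption~\ref{ass:dens}, suppose that $\E_{\cD_n}|\hat f(x,s)-f^\star(x,s)|^3\le(A\varepsilon_n)^3$ for almost all $(x,s)$. Then, with expectations taken over both samples,
\[
\bE[\cE(\fest)]\le3\sum_s\pi_s\bE[\Gamma_s]+CLA^2\varepsilon_n^2.
\]
\end{itemize}
\end{theorem}

The moment condition in (iii) follows from the pointwise sub-Gaussian condition used by \citet{chzhen2020} and \citet{le2026}. With it and both assumptions, the excess risk is $O(\varepsilon_n^2+\sum_s\pi_s/N_s)$ for every design, although $G_s$ has jumps.

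\subsection{Implementation details and practical choices}

\paragraph{Cost and choice of $K$.}
Calibration sorts the scores of each group and stores $M$ order statistics. A prediction takes a binary search and a rounding. Neither the running time nor the bounds \eqref{eq:rhobound} and Theorem~\ref{thm:fast} deteriorate with $K$, so the grid can be as fine as desired.

\paragraph{Random group sizes.}
Suppose $\cD_N$ consists of $N$ i.i.d.\ copies of $(X,S)$. The rule \eqref{eq:est} and the pathwise bounds remain valid when $N_s=0$. Since $\bE[1/(N_s+1)]\le1/(\pi_sN)$, we have $\bE[\Delta_s^2]\le8/(\pi_sN)$. Therefore $\sum_s\pi_s\bE[\Delta_s^2]\le8|\cS|/N$ and $\sum_s\pi_s\bE[\Delta_s]\le\sqrt{8|\cS|/N}$. The resulting risk bounds do not involve $\min_s\pi_s$.

\paragraph{The dual estimator.}
\citet{charpentier} minimize an empirical dual objective built from a dithered score $\bar f$. Our analysis covers their estimator too.

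\begin{proposition}\label{prop:dual}
Suppose that $\bar f(X,s)$ has no atom under any $\proba_s$. Then Theorem~\ref{thm:viol}(ii), Theorem~\ref{thm:oracle} and all our upper bounds on $\cE$ hold for the estimator of \citet{charpentier}, with $\bar f$ in place of $\hat f$.
\end{proposition}

\section{Particular setting: evenly spread constraints}\label{sec:regular}

Set $\ell_0=0$ and $\ell_{M+1}=1$. For $\kappa\ge1$, call the design \emph{$\kappa$-regular} if
\[
\ell_{j+1}-\ell_j\ge\frac1{\kappa M}
\qquad\text{and}\qquad
\frac{A}{\kappa M}\le h\,\#C_j\le\frac{\kappa A}{M}
\qquad\text{for }0\le j\le M.
\]
Equally spaced levels with cells of equal size are $4$-regular for all $M$ and $K$. For $p=\infty$, read $(\varepsilon^p/M)^{1/(p+1)}$ as $\varepsilon$.

\begin{theorem}[Minimax rates for regular designs]\label{thm:regular}
Let the design be $\kappa$-regular, and let $p\in[2,\infty]$, $\varepsilon\in[0,1]$ and $N_s\ge1$. Up to factors depending only on $\kappa$ and $L$, the quantity $\mathfrak M_p(\varepsilon,\cP)/A^2$ equals the sum of the two terms below, and $\fest$ attains this rate.
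\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
\toprule
Conditions defining $\cP$ & Regression term & Calibration term\\
\midrule
None & $\varepsilon$ & $\sum_s\pi_s\big(\frac1{M\sqrt{N_s}}+\frac1{N_s}\big)$\\
Bounded density & $\varepsilon^2+(\varepsilon^p/M)^{2/(p+1)}$ & $\sum_s\pi_s\big(\frac1{M\sqrt{N_s}}+\frac1{N_s}\big)$\\
No gaps & $\varepsilon$ & $\sum_s\pi_s/N_s$\\
Both & $\varepsilon^2+(\varepsilon^p/M)^{2/(p+1)}$ & $\sum_s\pi_s/N_s$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}

For $M\le\sqrt N$, the first row improves the term $M/\sqrt N$ of \eqref{eq:old} by a factor $M^2$. For larger $M$, calibration proceeds at rate $1/N$ with no condition on the law. For $p=2$, the fast regression term is $\varepsilon^2+\varepsilon^{4/3}M^{-2/3}$. It moves from the classification rate $\varepsilon^{4/3}$ at $M=1$ to the regression rate $\varepsilon^2$ at $M\ge1/\varepsilon$.

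A predictor that ignores $X$ and draws its cell at random is exactly fair. A lower bound on the violation must therefore involve accuracy. The next result shows that the rate of Theorem~\ref{thm:viol} can only be beaten at the price of a constant excess risk.

\begin{proposition}[Optimality of the violation rate]\label{prop:viol}
Let the design be $\kappa$-regular and $s\in\cS$. For every post-processor $\check f$ there is a law satisfying both assumptions for which, with $\hat f=f^\star$,
\[
\bE\Big[\max_m|\proba_s(\check f(X,s)\le z_m)-\ell_m|\Big]\ge\frac{c_\kappa}{\sqrt{N_s}}
\qquad\text{or}\qquad
\bE[\cE_s(\check f)]\ge c_\kappa A^2 ,
\]
where $c_\kappa>0$ depends only on $\kappa$.
\end{proposition}

\section{Overall conclusion}

Post-processing for $(\bl,\cZ)$-fairness reduces to sorting and clipping, and the quantity $\rho_N$ measures its statistical cost. The lower bounds in $N$ hold even when $f^\star$ is known. The lower bounds in $\varepsilon$ concern procedures that see the labels only through $\hat f$, and they do not exclude gains from retraining within a specific model. We have not treated the variants of \citet{charpentier} in which the levels are optimized rather than prescribed.

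\newpage
\appendix
\begin{center}{\Large\bf Supplementary Materials}\end{center}

\paragraph{Appendix overview.}
Section~\ref{app:tools} contains a rearrangement lemma and a testing lemma. Section~\ref{app:proofs} proves the results in the order in which they were stated.

\paragraph{Notation.}
By rescaling we take $A=1$. When working in a single group we drop the index $s$, write $N$ for $N_s$, and set $T=f^\star(X,s)$ and $\hat T=\hat f(X,s)$. An \emph{instance} is a pair $(\proba,\hat f)$. In all lower bounds, $X$ takes values in $(0,1)$, viewed as a segment of $\R^d$, and $Y=f^\star(X,S)$. The problem is invariant under the \emph{reflection} $y\mapsto-y$, which replaces $C_j$ by $-C_{M-j}$ and $\ell_m$ by $1-\ell_{M+1-m}$.

\section{Two standard tools}\label{app:tools}

\begin{lemma}[Rearrangement]\label{lem:rearr}
Let $T$ be a bounded variable with quantile function $Q$ and rank $U$, and let $v\in[0,1]^M$ be nondecreasing. If $W$ takes values in $\cY_K$ and $\proba(W\le z_m)=v_m$ for all $m$, then
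\[
\E(W-T)^2\ \ge\ V(v):=\E[c_M(T)]+\sum_m\int_0^{v_m}g_m(Q(u))\,du .
\]
The variable $W=\Pi_{j_v(U)}(T)$ has the levels $v$ and achieves equality.
\end{lemma}

\begin{proof}
We have $c_j=c_M+\sum_{m>j}g_m$, and a point of $C_j$ is at most $z_m$ exactly when $m>j$. Hence
\[
(W-T)^2\ge c_M(T)+\sum_m g_m(Q(U))\,\one\{W\le z_m\}.
\]
The function $g_m\circ Q$ is nondecreasing. Among events $E$ of probability $v_m$, the quantity $\E[g_m(Q(U))\one_E]$ is therefore smallest for $E=\{U\le v_m\}$. For $W=\Pi_{j_v(U)}(T)$, the display is an equality and $\{W\le z_m\}=\{U\le v_m\}$.
\end{proof}

The second tool is a form of Assouad's lemma.

\begin{lemma}[Testing]\label{lem:assouad}
Consider instances indexed by $\theta\in\{0,1\}^I$, with $I$ finite, that share the same $\hat f$. Let $Z_{i,\theta}$ be nonnegative functionals of a predictor. Suppose that whenever $\theta,\theta'$ differ only in coordinate $i$, we have $Z_{i,\theta}(f)+Z_{i,\theta'}(f)\ge\beta_i$ for all $f$, and the two laws of $\cD_N$ have Kullback--Leibler divergence at most $C_0$. Then every post-processor satisfies
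\[
\max_\theta\ \bE_\theta\Big[\sum_iZ_{i,\theta}(\check f)\Big]\ge\tfrac14\exp(-C_0)\sum_i\beta_i .
\]
\end{lemma}

\begin{proof}
The Bretagnolle--Huber inequality states that $\int\min(dP,dP')\ge\frac12\exp(-\mathrm{KL}(P,P'))$ \citep[Lemma~2.6]{tsybakov}. It gives $\bE_\theta Z_{i,\theta}(\check f)+\bE_{\theta'}Z_{i,\theta'}(\check f)\ge\frac12\exp(-C_0)\beta_i$. Average over $\theta$ and sum over $i$.
\end{proof}

When two instances differ only in group $s$, we bound the divergence by $N_s$ times the $\chi^2$ divergence of one observation.

\section{Proofs of main results}\label{app:proofs}

\subsection{Proofs for Section~\ref{sec:setting}}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Since $R(f)=R(f^\star)+\sum_s\pi_s\E_s(f-f^\star)^2$, the problem separates over groups. Part (i) is Lemma~\ref{lem:rearr} with $v=\bl$.

By the same lemma, the contribution of one group to $\min_f\cR_\lambda(f)-R(f^\star)$ is the minimum of $\pi V(v)+\langle\lambda,v-\bl\rangle$ over nondecreasing $v\in[0,1]^M$. This is at most $\pi V(\bl)$, with equality exactly when $\bl$ is a minimizer. The function being minimized is convex and separable, and $\bl$ is interior to its domain. Equality therefore holds exactly when $-\lambda_m/\pi\in[g_m(Q(\ell_m)),g_m(Q(\ell_m+))]$ for all $m$. As $g_m$ is continuous and increasing, this proves (ii).

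For (iii), let $\Phi_t(y)=(y-t)^2-\sum_mg_m(q_m)\one\{y\le z_m\}$. Up to a constant, the group contributes $\pi\E[\Phi_T(f)]$ to $\cR_{\lambda^\star}(f)$. For $y\in C_j$,
\begin{align*}
\Phi_t(y)&=(y-t)^2-c_j(t)+c_M(t)+\sum_{m>j}\big(g_m(t)-g_m(q_m)\big)\\
&=\Lambda(t,y)+c_M(t)-\sum_m\big(g_m(q_m)-g_m(t)\big)_+ .
\end{align*}
So $\Phi_t(y)-\Lambda(t,y)$ does not depend on $y$. The $q_m$ are nondecreasing. With $q_0=-\infty$ and $q_{M+1}=+\infty$, we get $\Lambda(t,\Pi_j(t))=0$ whenever $q_j\le t\le q_{j+1}$. If $j_{\bl}(U)=j$, then $q_j\le Q(U)\le q_{j+1}$. Hence $\Lambda(T,\fopt)=0$ almost surely, and (iii) follows.
\end{proof}

We record a consequence. For all $t,r\in\R$ and $y\in\cY_K$,
\begin{equation}\label{eq:shift}
\Lambda(t,y)\ \ge\ 2r\,\big(y-G(t+r)\big).
\end{equation}
Indeed, let $y'=G(t+r)$, which minimizes $\Phi_{t+r}$. Then
\[
\Lambda(t,y)\ge\Phi_t(y)-\Phi_t(y')=\Phi_{t+r}(y)-\Phi_{t+r}(y')+2r(y-y')\ge2r(y-y').
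\]

\subsection{Proofs for Section~\ref{sec:algo}}

\subsubsection*{Proof of Theorem~\ref{thm:viol}}

Let $\hat U_1,\dots,\hat U_N,\hat U$ be the ranks, relative to the law of $\hat T$, of the calibration scores and of the new score. They are i.i.d.\ uniform, hence almost surely distinct. The rank is nondecreasing for the lexicographic order, so they are ordered like the pairs. Denote the order statistics of $\hat U_1,\dots,\hat U_N$ by $\hat U_{(k)}$, with $\hat U_{(0)}=0$ and $\hat U_{(N+1)}=1$. Almost surely, $k_m\le r(X,s)$ exactly when $\hat U_{(k_m)}<\hat U$. Therefore
\begin{equation}\label{eq:repr}
\fest=\Pi_{j_{\hat\ell}(\hat U)}(\hat T),
\end{equation}
with $\hat\ell_m=\hat U_{(k_m)}$.

We have $\bE[\hat U_{(k)}]=k/(N+1)$ and $\bE[k_m]=(N+1)\ell_m$. Thus $\bE[\hat\ell_m]=\ell_m$, and the penalty in $\cR_{\lambda^\star}(\fest)$ has mean zero. This proves (i).

Let $\delta_N$ be the Kolmogorov distance between the empirical law of the $\hat U_i$ and the uniform law. For $1\le k\le N$, the variable $\hat U_{(k)}$ is within $\delta_N$ of both $(k-1)/N$ and $k/N$, hence of $k/(N+1)$. The last claim is trivial for $k\in\{0,N+1\}$. So $\Delta\le\delta_N+1/(N+1)$. The inequality $\proba(\delta_N>x)\le2\exp(-2Nx^2)$ of \citet{massart} gives $\bE[\delta_N^2]\le1/N$. Together with a union bound over groups, it proves (ii). \qed

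\subsubsection*{Proof of Theorem~\ref{thm:oracle}}

We condition on the calibration step. Let $W=\fest$ and $\eta=\hat T-T$.

\paragraph{Step 1: comparison at the achieved levels.}
Let $W^\circ=\Pi_{j_{\hat\ell}(U)}(T)$, where $U$ is the rank of $T$. Both $W$ and $W^\circ$ have levels $\hat\ell$, so they incur the same penalty. By Lemma~\ref{lem:rearr},
\[
\cE_s(W^\circ)=V(\hat\ell)-V(\bl)-\sum_mg_m(q_m)(\hat\ell_m-\ell_m)=\Gamma ,
\]
which shows that $\Gamma\ge0$. The lemma also gives $\cE_s(W)-\Gamma=\E(W-T)^2-\E(W^\circ-T)^2\ge0$. Applied to $\hat T$, together with \eqref{eq:repr}, it gives $\E(W-\hat T)^2-\E(W^\circ-\hat T)^2\le0$. Subtracting the second difference from the first, we obtain
\begin{equation}\label{eq:basic}
0\le\cE_s(W)-\Gamma\le2\,\E[\eta\,(W-W^\circ)].
\end{equation}
Since $|W-W^\circ|\le2$, this proves \eqref{eq:slow}.

\paragraph{Step 2: absorbing the right-hand side.}
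Apply \eqref{eq:shift} at $t=T$, once with $(r,y)=(2\eta,W)$ and once with $(r,y)=(-2\eta,W^\circ)$. Adding the two inequalities gives
\[
4\eta(W-W^\circ)\le\Lambda(T,W)+\Lambda(T,W^\circ)+4e\,\big(G(T+2e)-G(T-2e)\big).
\]
With \eqref{eq:basic}, this yields
\[
\cE_s(W)-\Gamma\le\tfrac12\big(\cE_s(W)+\Gamma\big)+2\,\E\big[e\,\big(G(T+2e)-G(T-2e)\big)\big],
\]
which is \eqref{eq:fast}.

\paragraph{Step 3: the calibration error.}
If $t$ lies strictly between $q_m$ and $Q(u)$, then $F(t)$ lies between $\ell_m$ and $u$. Writing $g_m(Q(u))-g_m(q_m)$ as an integral of $g_m'$, we get
\[
\Gamma\le\Delta\int_{-1}^1\ \sum_{m:\,|\ell_m-F(t)|\le\Delta}g_m'(t)\,dt .
\]
The inner sum runs over consecutive indices whose levels differ by at most $2\Delta$. By \eqref{eq:gprime} it telescopes to at most $2\omega(2\Delta)$. This proves \eqref{eq:gamma}. \qed

\subsubsection*{Proof of Theorem~\ref{thm:main}: upper bound}

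By \eqref{eq:slow} and Theorem~\ref{thm:viol}(i), it suffices to prove $\bE[\Gamma]\le C\rho_N$ in each group. Let $d_m=|\hat\ell_m-\ell_m|$.

\paragraph{Step 1: a local tail bound.}
Let $\ell_m\in B_k$, and set $\bar k=\min(k,2D+1-k)$ and $\bar\ell=\min(\ell_m,1-\ell_m)$. Then $|B_k|=(2\bar k-1)/(2D^2)$ and $\bar\ell\le\bar k^2/(2D^2)$. Since $D^2\le4N$, we get $\bar\ell\le8N|B_k|^2$ and $1\le8N|B_k|$.

Take $x=y|B_k|$ with $y\ge16$, so that $Nx\ge2$. If $\hat\ell_m>\ell_m+x$, at most $N\ell_m+1$ of the $\hat U_i$ lie in $[0,\ell_m+x]$. If $\hat\ell_m<\ell_m-x$, at least $N\ell_m-1$ of them lie in $[0,\ell_m-x]$. In both cases a binomial variable of variance at most $N(\bar\ell+x)$ deviates from its mean by at least $Nx/2$. Moreover $\bar\ell+x\le16N|B_k|^2y$. Bernstein's inequality gives
\begin{equation}\label{eq:tail}
\proba\big(d_m>y|B_k|\big)\le2\exp\Big(-\frac{Nx^2}{10(\bar\ell+x)}\Big)\le2\exp(-y/160).
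\end{equation}

\paragraph{Step 2: summation over blocks.}
Set $t_k=Q(u_k)$ for $0<k<2D$, $t_k=-1$ for $k\le0$, and $t_k=1$ for $k\ge2D$. The sequence $k\mapsto|B_k|$ is positive and concave. The blocks strictly between $B_k$ and $B_{k+i}$ therefore have total length at least $(|i|-1)|B_k|/2$.

Let $\ell_m\in B_k$ and $\nu_m=1+\lfloor2d_m/|B_k|\rfloor$. Any $u\in(0,1)$ between $\ell_m$ and $\hat\ell_m$ lies in a block $B_{k+i}$ with $|i|\le\nu_m$. Both $Q(u)$ and $q_m$ then lie in $[t_{k-\nu_m-1},t_{k+\nu_m}]$. So the $m$-th term of $\Gamma$ is at most
\[
\sum_{i\in\mathbb Z}d_m\one\{\nu_m\ge|i|\}\,\big(g_m(t_{k+i})-g_m(t_{k+i-1})\big).
\]
By \eqref{eq:tail}, $\bE[d_m\one\{\nu_m\ge|i|\}]\le C|B_k|\exp(-c|i|)$. For each fixed $i$, the shifted sequence $(t_{k+i})_{0\le k\le2D}$ is admissible in \eqref{eq:rho}. Summing over $m$ and then over $i$ gives $\bE[\Gamma]\le C\sum_i\exp(-c|i|)\rho_N$, as required. \qed

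\subsubsection*{Proof of Theorem~\ref{thm:main}: lower bound}

It suffices to obtain each of the two terms separately. Step~1 treats $\varepsilon$, and Steps~2--5 treat $\rho_N$.

\paragraph{Step 1: the regression term.}
Let $\varepsilon>0$. In every group, let $X$ be uniform on $(0,1)$, and put $E=(0,\varepsilon/2)\cup(1-\varepsilon/2,1)$. Choose a strictly increasing function $T_0$ with $T_0(x)=x-\frac12$ outside $E$, with $|T_0|\in[\frac78,1]$ on $E$, and with $T_0(1-x)=-T_0(x)$. Let $T_1=-T_0$ on $E$ and $T_1=T_0$ elsewhere. The two instances have $f^\star=T_0$ or $f^\star=T_1$, and $\hat f=(T_0+T_1)/2$. They satisfy $\|\hat f-f^\star\|_1\le\varepsilon$ and give the same law to $\cD_N$.

The variables $T_0(X)$ and $T_1(X)$ have the same continuous law. Since $\varepsilon/2<\ell_*$, we have $q_m=\ell_m-\frac12$. So the instances share $\Lambda$ and $G$. As $1\in C_M$, we have $G(\frac34)=\Pi_M(\frac34)\ge\frac12$, and similarly $G(-\frac34)\le-\frac12$. For $t\in[\frac78,1]$, two applications of \eqref{eq:shift} give
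\[
\Lambda(t,y)+\Lambda(-t,y)\ge2\big(t-\tfrac34\big)\big(G(\tfrac34)-G(-\tfrac34)\big)\ge\tfrac14 .
\]
The two excess risks of any predictor thus sum to at least $\varepsilon/4$, and $\mathfrak M_1\ge\varepsilon/8$.

\paragraph{Step 2: a hard regression value for each block.}
Fix a group and a maximizer $(t_k)$ in \eqref{eq:rho}. Suppose $B_k$ contains exactly the levels $\ell_{i+1},\dots,\ell_{i'}$, with $i<i'$. Put
\[
H_k=\sum_{m=i+1}^{i'}\big(g_m(t_k)-g_m(t_{k-1})\big)=2\int_{t_{k-1}}^{t_k}(\Pi_{i'}-\Pi_i).
\]
We claim that there is $\tau_k\in[t_{k-1},t_k]$ such that, for every $j\in\{i,\dots,i'\}$,
\begin{equation}\label{eq:probe}
\sum_{m=i+1}^{j}\big(g_m(t_k)-g_m(\tau_k)\big)+\sum_{m=j+1}^{i'}\big(g_m(\tau_k)-g_m(t_{k-1})\big)\ \ge\ \frac{H_k}6 .
\end{equation}
The left side equals $2\int_{\tau_k}^{t_k}(\Pi_j-\Pi_i)+2\int_{t_{k-1}}^{\tau_k}(\Pi_{i'}-\Pi_j)$, and both integrands are nonnegative. Write $\Pi_{i'}-\Pi_i$ as the sum of the three nonnegative functions $\Pi_{i'}-a_{i'}$, $b_i-\Pi_i$ and $a_{i'}-b_i$. One of them, say $\varphi$, has $\int_{t_{k-1}}^{t_k}\varphi\ge H_k/6$. Choose $\tau_k$ to split this integral in half.
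\begin{itemize}
\item If $\varphi=\Pi_{i'}-a_{i'}$, the second integrand dominates $\varphi$ when $j<i'$, and the first does when $j=i'$.
\item If $\varphi=b_i-\Pi_i$, the first integrand dominates $\varphi$ when $j>i$, and the second does when $j=i$.
\item If $\varphi=a_{i'}-b_i$, then $\tau_k$ is the midpoint. Since $\Pi_j$ is nondecreasing, the two integrands are at least $\Pi_j(\tau_k)-b_i$ and $a_{i'}-\Pi_j(\tau_k)$, and these add up to $\varphi$.
\end{itemize}
In each case the left side of \eqref{eq:probe} is at least $\int_{t_{k-1}}^{t_k}\varphi$, which proves the claim.

\paragraph{Step 3: selecting separated blocks.}
We have $\rho_N=\sum_k|B_k|H_k$, where the sum is over blocks containing a level. Suppose that the indices $k\le D$ contribute at least half. Otherwise we use in this group the reflection of the construction below, which is insensitive to whether the blocks contain their endpoints.

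Since $u_{31}<500/N\le\ell_*$, every occupied block has $k\ge32$. Call $o(k)=\lfloor\log_2k\rfloor$ the \emph{scale} of $k$. By fixing the residue of $k$ modulo $12$ and the parity of $o(k)$, we select occupied blocks $k_1<\dots<k_\nu\le D$ with
\begin{equation}\label{eq:select}
\sum_{r=1}^\nu|B_{k_r}|H_{k_r}\ge\rho_N/48 .
\end{equation}
Put $\sigma_o=2^{o+1}/D^2$. For a selected $k$ of scale $o$ we have $|B_k|\le\sigma_o\le2k/D^2$. Define
\[
I_k^0=(u_{k-1}-2\sigma_o,\ u_{k-1}-\sigma_o),\qquad I_k^1=I_k^0+4\sigma_o .
\]
Then $I_k^0$ lies strictly below $B_k$ and $I_k^1$ lies strictly above it. All three intervals are contained in
\begin{equation}\label{eq:zone}
\Big(\frac{(k-6)^2}{2D^2},\ \frac{(k+6)^2}{2D^2}\Big)\subset(0,\,0.71).
\end{equation}
The intervals \eqref{eq:zone} are disjoint for distinct selected $k$.

\paragraph{Step 4: the instances.}
Cut the feature space $(0,1)$ into consecutive intervals $E_0,P_1,E_1,\dots,P_\nu,E_\nu$ of equal length. Let $\psi$ equal $-1$ on $E_0$, $\tau_{k_r}$ on $P_r$, and $t_{k_r}$ on $E_r$. This function is nondecreasing. For a small $\gamma>0$, set $f^\star(x)=\hat f(x)=(1-\gamma)\psi(x)+\gamma x$. This function is strictly increasing and within $2\gamma$ of $\psi$.

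Attach one bit $\theta_o$ to each selected scale. Under $\theta$, the law of $X$ has a constant density on each piece, chosen so that the CDF of $X$ maps $P_r$ onto $I_{k_r}^{\theta_{o(k_r)}}$. The CDF of $f^\star(X)$ is then continuous. The restriction of the law of $X$ to $P_r$ has mass $\sigma_{o(k_r)}$ and does not depend on $\theta$.

Flipping $\theta_o$ translates all the rank intervals of scale $o$ by the same amount. It therefore changes only two masses, each by $4\sigma_o$: that of the piece just before the first $P_r$ of scale $o$, and that of the piece just after the last one. We bound these masses from below. If $k$ is the first selected index of scale $o$, all earlier selected indices are at most $k/2$, by the parity condition. By \eqref{eq:zone}, the preceding piece has mass at least
\[
\frac{(k-6)^2-(k/2+6)^2}{2D^2}\ge\frac{3k^2}{32D^2}\ge\frac{4^o}{11D^2}.
\]
The piece after the last $P_r$ of scale $o$ either precedes the first $P_r$ of a larger scale, or is $E_\nu$ and has mass at least $0.29$. Since $2^o\le D$, it obeys the same bound. The $\chi^2$ divergence is thus at most $2(4\sigma_o)^2\cdot11D^2/4^o\le C/N$. So the divergence between the two samples is bounded by an absolute constant.

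\paragraph{Step 5: the loss.}
Let $k=k_r$ have scale $o$, and let $\ell_m\in B_k$. If $\theta_o=0$, the $\ell_m$-quantile of $X$ is interior to $E_r$, so $q_m\ge t_k-2\gamma$. If $\theta_o=1$, it is interior to $E_{r-1}$, so $q_m\le t_{k-1}+2\gamma$.

Take $x\in P_r$ and a prediction in any cell $C_j$. In \eqref{eq:loss}, keep only the thresholds of $B_k$: those with $m\le j$ when $\theta_o=0$, and those with $m>j$ when $\theta_o=1$. Each $g_m$ is $4$-Lipschitz. By \eqref{eq:probe}, with $j$ clipped to $\{i,\dots,i'\}$, the two losses sum to at least $H_k/6-16M\gamma$.

Now carry out this construction in every group, with separate bits. Let $Z_{(s,o),\theta}(f)$ be the contribution to $\cE(f)$ of the pieces $P_r$ of scale $o$ in group $s$. These contributions sum to at most $\cE(f)$. Lemma~\ref{lem:assouad} applies with
\[
\beta_{(s,o)}=\pi_s\sum_{r:\,o(k_r)=o}\sigma_o\,\big(H_{k_r}/6-16M\gamma\big)_+ .
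\]
Use $\sigma_{o(k_r)}\ge|B_{k_r}|$ and \eqref{eq:select}, and let $\gamma\to0$. This gives $\mathfrak M_1\ge c\sum_s\pi_s\rho_{N_s}$. \qed

\subsubsection*{Proof of Theorem~\ref{thm:fast}}

For (i), \eqref{eq:gprime} gives $|g_m(Q(u))-g_m(q_m)|\le2L(b_m-a_{m-1})|u-\ell_m|$. Every point lies in at most two of the intervals $[a_{m-1},b_m]$, so $\sum_m(b_m-a_{m-1})\le4$. Integrating gives $\Gamma\le4L\Delta^2$.

For (ii) and (iii), let $O(r)=G(T+r)-G(T-r)$. Under Assumption~\ref{ass:dens},
\begin{equation}\label{eq:osc}
\E[O(r)]\le4Lr\qquad\text{and}\qquad O(r)\le\omega(2Lr).
\end{equation}
The first bound holds because $G$ is nondecreasing with total increase at most $2$, so that $\int_\R(G(t+r)-G(t-r))\,dt\le4r$. For the second, consider the indices whose quantile lies in $[T-r,T+r)$. If there are none, $G(T-r)$ and $G(T+r)$ are in the same cell and $O(r)\le\omega(0)$. If they are $m,\dots,m'$, then $O(r)\le b_{m'}-a_{m-1}$ and $\ell_{m'}-\ell_m=F(q_{m'})-F(q_m)\le2Lr$.

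Suppose that $\omega(\delta)\le w+w'\delta$ for all $\delta\ge0$, that $p<\infty$, and that $\varepsilon>0$. Split according to whether $e\le r$, and average over groups. By \eqref{eq:osc},
\[
\E[e\,O(2e)]\le8Lr^2+w\,\E[e\one\{e>r\}]+4Lw'\,\E[e^2]\le8Lr^2+w\varepsilon^pr^{1-p}+4Lw'\,\E[e^2].
\]
The choice $r=(w\varepsilon^p)^{1/(p+1)}$ gives
\begin{equation}\label{eq:reg}
\E[e\,O(2e)]\le(8L+1)(w\varepsilon^p)^{2/(p+1)}+4Lw'\,\E[e^2].
\end{equation}
For $p=\infty$ or $\varepsilon=0$, the first bound in \eqref{eq:osc} gives $\E[e\,O(2e)]\le8L\varepsilon^2$ directly. Every design allows $w=2$ and $w'=0$, so (ii) follows from \eqref{eq:fast}.

For (iii), we use
\[
e\,O(2e)\le\varepsilon_nO(2\varepsilon_n)+\sum_{i\ge1}2^i\varepsilon_n\,O(2^{i+1}\varepsilon_n)\,\one\{e>2^{i-1}\varepsilon_n\}.
\]
Given $(X,S)$, the function $O$ is fixed, and the $i$-th indicator has mean at most $8^{1-i}$ over $\cD_n$ by Markov's inequality. By \eqref{eq:osc}, the total expectation is at most $8L\varepsilon_n^2\sum_{i\ge0}4^i8^{1-i}=128L\varepsilon_n^2$. Inequality \eqref{eq:fast} concludes the proof. \qed

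\subsubsection*{Proof of Proposition~\ref{prop:dual}}

The multipliers $\hat\lambda$ of \citet{charpentier} are a dual solution for the empirical law of $\bar f$, with weights $\hat\pi_s=N_s/N$. Theorem~\ref{thm:opt}(ii) allows atoms, so $\hat\lambda_{s,m}=-\hat\pi_sg_m(\hat q_m)$, where $\hat q_m$ is an empirical $\ell_m$-quantile of the scores of group $s$. Their predictor minimizes $y\mapsto\Phi_{\bar f}(y)$ with $\hat q_m$ in place of $q_m$. By \eqref{eq:loss}, it equals $\Pi_{\#\{m:\hat q_m<\bar f\}}(\bar f)$ except at finitely many values of $\bar f$.

Let $\bar F$ be the continuous CDF of $\bar f$ in the group. The predictor then has the form \eqref{eq:repr}, with $\hat T=\bar f$ and $\hat\ell_m=\bar F(\hat q_m)$. At most $N_s\ell_m$ scores are strictly below $\hat q_m$, and at least $N_s\ell_m$ are at most $\hat q_m$. This gives $\Delta_s\le\delta_{N_s}$, as well as the two counting statements used for \eqref{eq:tail}. Our upper bounds on $\Delta_s$ and $\cE$ use no other property of the estimator. \qed

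\subsection{Proofs for Section~\ref{sec:regular}}

In this subsection, constants may depend on $\kappa$ and $L$. Those in the lower bounds depend only on $\kappa$.

\subsubsection*{Proof of Theorem~\ref{thm:regular}}

\paragraph{Step 1: upper bounds.}
If $\ell_{m'}-\ell_m\le\delta$, then $m'-m\le\kappa M\delta$, and $[a_{m-1},b_{m'}]$ spans $m'-m+2$ cells. Hence $\omega(\delta)\le2\kappa/M+\kappa^2\delta$. By \eqref{eq:gamma}, $\Gamma\le8\kappa\Delta/M+8\kappa^2\Delta^2$. With Theorems~\ref{thm:viol}(ii) and~\ref{thm:fast}(i), this gives the two calibration terms. The regression term $\varepsilon$ follows from \eqref{eq:slow}. Under Assumption~\ref{ass:dens}, use \eqref{eq:fast} and \eqref{eq:reg} with $w=2\kappa/M$ and $w'=\kappa^2$, noting that $\E[e^2]\le\varepsilon^2$ because $p\ge2$. The case $p=\infty$ is Theorem~\ref{thm:fast}(ii).

\paragraph{Step 2: reduction for the lower bounds.}
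Let $m_0=\lceil M/2\rceil$. If $b_{m_0-1}>0$, then $a_{M+1-m_0}>0$. After a reflection if necessary, we may therefore assume $b_{m_0-1}\le0$. Let $\cM=\{m:M/4\le m\le m_0\}$ and $\alpha=1/(16\kappa)$. Then $\#\cM\ge M/4$, and $\ell_m\in[4\alpha,1-4\alpha]$ for $m\in\cM$.

Let $m\in\cM$ and $t\in[\frac12,1]$, so that $\Pi_{m-1}(t)=b_{m-1}\le0$. If $t\ge b_m$, then $\Pi_m(t)-b_{m-1}=h\,\#C_m\ge1/(\kappa M)$. If $t<b_m$, then $\Pi_m(t)\ge t-h/2$, so $\Pi_m(t)-b_{m-1}\ge\max(h,\frac{1-h}2)\ge\frac13$. Thus $g_m'\ge c_0/M$ on $[\frac12,1]$, with $c_0=2/(3\kappa)$. All the instances below have $f^\star\in[\frac12,1]$. For them, \eqref{eq:loss} gives
\begin{equation}\label{eq:margin}
\Lambda(T,y)\ge\frac{c_0}M\sum_{m\in\cM}\Big[(q_m-T)_+\one\{y>z_m\}+(T-q_m)_+\one\{y\le z_m\}\Big].
\end{equation}
Given two instances, say that $x$ is \emph{disputed at $m$ with margin $\mu$} if $f^\star(x)-q_m\ge\mu$ in one of them and $f^\star(x)-q_m\le-\mu$ in the other. Whatever the prediction at $x$, the index $m\in\cM$ then contributes at least $c_0\mu/M$ to the sum of the two losses.

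\paragraph{Step 3: the term $\varepsilon$, under Assumption~\ref{ass:gap}.}
Let $\varepsilon>0$. In every group let $X$ be uniform and $\hat f=\frac12$. Take $f^\star(x)=(1+\varepsilon x)/2$ in one instance and $f^\star(x)=(1+\varepsilon(1-x))/2$ in the other. The quantile function is $\frac12$-Lipschitz and $\|\hat f-f^\star\|_\infty\le\varepsilon$. Every $x\in(0,\alpha)$ is disputed at every $m\in\cM$ with margin $\alpha\varepsilon$. The two excess risks therefore sum to at least $c_0\alpha^2\varepsilon/4$. The data have the same law in both instances, so $\mathfrak M_p\ge c\varepsilon$.

\paragraph{Step 4: the fast regression term, under both assumptions.}
Let $\varepsilon>0$ and $\delta=\alpha\max\{\varepsilon,(\varepsilon^p/M)^{1/(p+1)}\}\le\alpha$. Round each $\ell_m$, $m\in\cM$, to a nearest multiple $i_m\delta$ of $\delta$. Keep a subset $\cM'\subset\cM$ of size at least $M/8$ on which $i_m$ has constant parity. The intervals $(i_m\delta-\delta,\,i_m\delta+\delta)$, $m\in\cM'$, lie in $(0,1)$ and are pairwise equal or disjoint. Let $\phi$ reflect each of them about its center and fix all other points.

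In every group let $X$ be uniform. Take $f^\star=T_0$ or $f^\star=T_1$, where $T_0(x)=(1+x)/2$ and $T_1=T_0\circ\phi$, and let $\hat f=(T_0+T_1)/2$. In both instances $f^\star(X)$ is uniform on $[\frac12,1]$, so both assumptions hold. The choice of $\delta$ ensures that
\[
\|\hat f-f^\star\|_p\le\tfrac\delta2\min(1,2M\delta)^{1/p}\le\varepsilon .
\]
For $m\in\cM'$, the points of $(i_m\delta+\frac34\delta,\,i_m\delta+\delta)$ are disputed at $m$ with margin $\delta/8$. The two excess risks sum to at least $\frac M8\cdot\frac{c_0}M\cdot\frac\delta4\cdot\frac\delta8$. The data again have the same law, so $\mathfrak M_p\ge c\delta^2$. This is of order $\varepsilon^2+(\varepsilon^p/M)^{2/(p+1)}$.

\paragraph{Step 5: the term $1/N_s$, under both assumptions.}
Attach one sign $\pm$ to each group, and let $\delta=\alpha/(2\sqrt{N_s})$ in group $s$. Give $X$ the density
\[
1\pm\delta/\alpha\ \text{ on }(0,\alpha),\qquad 1\ \text{ on }[\alpha,1-\alpha],\qquad 1\mp\delta/\alpha\ \text{ on }(1-\alpha,1).
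\]
This density lies in $[\frac12,\frac32]$. The $\chi^2$ divergence between the two choices is at most $16\delta^2/\alpha\le1/N_s$. For $m\in\cM$, the $\ell_m$-quantile of $X$ is $\ell_m\mp\delta$.

Let $\hat f(x)=f^\star(x)=(1+x)/2$. The density of $f^\star(X)$ on $[\frac12,1]$ lies in $[1,3]$, so both assumptions hold. For each $m\in\cM$, the points with $|x-\ell_m|<\delta/2$ are disputed at $m$ with margin $\delta/4$. Both densities of $X$ equal $1$ at these points. Lemma~\ref{lem:assouad}, with $Z_{s,\theta}=\pi_s\cE_s$ and $\beta_s=\pi_sc_0\delta^2/16$, gives $\mathfrak M_p\ge c\sum_s\pi_s/N_s$.

\paragraph{Step 6: the term $1/(M\sqrt{N_s})$, under Assumption~\ref{ass:dens}.}
Keep the laws of $X$ from Step~5, fix one $m\in\cM$, and let
\[
\hat f(x)=f^\star(x)=\tfrac12+\tfrac x4+\tfrac18\one\{x>\ell_m-\delta/2\}+\tfrac18\one\{x>\ell_m+\delta/2\}.
\]
The density of $f^\star(X)$ is at most $6\le L$. The points with $|x-\ell_m|<\delta/2$ are now disputed at $m$ with margin $1/8$. Lemma~\ref{lem:assouad} with $\beta_s=\pi_sc_0\delta/(8M)$ gives $\mathfrak M_p\ge c\sum_s\pi_s/(M\sqrt{N_s})$.

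Each term in each row of the table has now been obtained from instances in the class of that row. The maximum of these lower bounds is comparable to their sum. \qed

\subsubsection*{Proof of Proposition~\ref{prop:viol}}

Use two instances from Step~5 above that differ only in group $s$. Fix a predictor $f$. For $m\in\cM$, let $x_m$ be the probability that $f>z_m$ at a uniform point of $(0,\alpha)$. Let $y_m$ be the probability that $f\le z_m$ at a uniform point of $(1-\alpha,1)$. The two values of $\proba_s(f\le z_m)$ differ by $2\delta\,|1-x_m-y_m|$.

If $x_m+y_m\le\frac12$ for some $m\in\cM$, the two violations sum to at least $\delta=\alpha/(2\sqrt{N_s})$. Otherwise, note that on the two end intervals $|f^\star-q_m|\ge\alpha$ and the density of $X$ is at least $\frac12$. Then \eqref{eq:margin} gives $\cE_s(f)\ge c_0\alpha^2/16$ in both instances. In either case, the functional
\[
Z_\theta(f)=\sqrt{N_s}\,\max_m|\proba_s(f\le z_m)-\ell_m|+\cE_s(f),
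\]
computed under instance $\theta$, satisfies $Z_0(f)+Z_1(f)\ge c$. Lemma~\ref{lem:assouad} with a single bit completes the proof. \qed

\end{document}
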